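# The split common fixed point problem of demicontractive mappings beyond Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zong and Tang proved weak convergence of a cyclic–simultaneous iteration for the split common fixed point problem in Hilbert spaces. They assumed that a solution exists and that the mappings are demicontractive and satisfy the demiclosedness principle. We keep these assumptions and pass to Banach spaces, where a mapping is called demicontractive if a given relaxation of it is quasi-nonexpansive in the norm. When each of the two spaces is a Hilbert space or an $\ell^p$ space, $1<p<\infty$, we give an algorithm that converges strongly to the solution nearest to the starting point. It uses Mann-type steps and projections onto two half-spaces, and it stores a bounded number of vectors. A second algorithm, with nonconvex subproblems, converges strongly in all uniformly convex spaces with Opial's condition. For a uniformly convex image space, Opial's condition is also necessary if all such domains and all bounded linear operators are allowed. In particular, there is an operator from a Hilbert space into $L^p[0,1]$, $1<p<\infty$, $p\ne2$, for which no deterministic method based on evaluations of the mappings solves every problem, even weakly.

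**Keywords:** Split common fixed point problem, demicontractive mappings, Banach spaces, Opial's condition, strong convergence.

**2020 MSC:** 47H09, 47J25, 46B20.

## 1. Introduction

In many inverse problems one has constraints both on an unknown signal and on its image under a linear measurement. Censor and Elfving [7] modeled this by the split feasibility problem, and Censor and Segal [8] allowed the constraints to be fixed point sets. Let $A:X\to Y$ be a bounded linear operator between real Banach spaces, and let $\{U_i\}_{i=1}^t:X\to X$ and $\{T_j\}_{j=1}^r:Y\to Y$. The split common fixed point problem (SCFPP) asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^t\operatorname{Fix}(U_i):\ Ax\in\bigcap_{j=1}^r\operatorname{Fix}(T_j)\Big\}.\tag{1.1}$$

In Hilbert spaces, Moudafi [14] treated two demicontractive mappings. For finite families, Zong and Tang [24] studied the iteration

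$$u_k=x_k+\gamma A^*\sum_{j=1}^r\eta_j(T_j-I)Ax_k,\qquad x_{k+1}=(1-\alpha_k)u_k+\alpha_kU_{[k]}u_k,\tag{1.2}$$

where $[k]=(k\bmod t)+1$. Their main result [24, Theorem 3.2] gives weak convergence to a solution, for suitable parameters, when $\Omega\neq\emptyset$, the mappings are demicontractive, and all $I-U_i$ and $I-T_j$ are demiclosed at zero. More general schemes and parameters in Hilbert spaces are treated by Cegielski [5, 6]. Strong convergence is available there through Haugazeau's method [3, 12] and the shrinking projection method [2, 21].

In Banach spaces, Schöpfer, Schuster and Louis [19] solved the split feasibility problem by Bregman projections, and Takahashi [20] solved the SCFPP for demimetric mappings. In these settings each evaluation supplies a half-space containing the fixed points. Outside Hilbert spaces, however, these classes omit even simple nonexpansive mappings (Remark 2.2).

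Less is known for mappings defined through the norm. Mann-type theorems such as that of Tang et al. [22] bound the smoothness constant of the domain by $1/\sqrt2$, which excludes every non-Hilbert domain. The fixed point method of Matsushita and Takahashi [13] works in smooth uniformly convex spaces, but each step uses an entire set of approximate fixed points.

There are two obstacles. A quasi-nonexpansive mapping $S$ confines its fixed points to the set $\{c:\|Sx-c\|\le\|x-c\|\}$, which need not be convex. Moreover, the Fejér monotonicity on which (1.2) rests cannot be achieved in $\ell^p$ for $p\neq2$ (Example 4.1).

Our aim is to remove the restriction to Hilbert spaces from [24], keeping its assumptions on the mappings and on $\Omega$. There are three contributions.

(i) If each of $X,Y$ is a Hilbert space or an $\ell^p$ space, a cyclic–simultaneous algorithm converges strongly (Theorem 3.4). On average it needs at most twice as many evaluations per iteration as (1.2). Its new ingredient is a Mann iteration with two frozen coordinates, which turns the nonconvex information into a half-space.

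(ii) If $X,Y$ are uniformly convex and satisfy Opial's condition, an algorithm with nonconvex subproblems converges strongly (Theorem 3.8).

(iii) For deterministic methods, the result in (ii) extends to no other uniformly convex image space. It also fails for the domain $L^p[0,1]$, $p\ne2$ (Theorem 4.2).

When both spaces are Hilbert spaces, our algorithms are variants of the known methods above, and we claim no novelty for that case.

## 2. Preliminaries

All spaces are real, and all exponents lie in $(1,\infty)$. We write $\rightharpoonup$ for weak convergence, $\omega_w(x_k)$ for the set of weak cluster points, $B(x,R)$ for a closed ball, and $P_C$ for the metric projection. The $n$-th coordinate of a vector $x$ is $x(n)$, and $\xi^{\langle\alpha\rangle}=|\xi|^\alpha\operatorname{sgn}\xi$.

In a Hilbert space let $J=I$. In $\ell^p$ let $(Jx)(n)=x(n)^{\langle p-1\rangle}$. In both cases, a point $y$ of a closed convex set $C$ equals $P_Cx$ if and only if

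$$\langle J(y-x),z-y\rangle\ge0\quad\text{for all }z\in C.\tag{2.1}$$

**Definition 2.1.** Let $E$ be a Banach space, and let $S:E\to E$ have a fixed point.

(i) $S$ is *quasi-nonexpansive* if $\|Sx-c\|\le\|x-c\|$ for all $x\in E$ and $c\in\operatorname{Fix}(S)$.

(ii) $S$ is *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if $\hat S=\kappa I+(1-\kappa)S$ is quasi-nonexpansive.

(iii) $I-S$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $Sx=x$.

Passing from $S$ to $\hat S$ preserves the fixed points and property (iii). If $E$ is strictly convex, the fixed point set of a quasi-nonexpansive mapping is closed and convex.

**Remark 2.2.** In a Hilbert space, expanding $\|\hat Sx-c\|^2$ shows that (ii) is equivalent to
$$\|Sx-c\|^2\le\|x-c\|^2+\kappa\|x-Sx\|^2,$$
which is the definition in [24]. In a $q$-uniformly smooth space with duality mapping $J_q$, one often assumes instead that $\langle J_q(x-c),x-Sx\rangle\ge\lambda\|x-Sx\|^q$ for some $\lambda>0$. This implies (ii) for $\kappa$ close to $1$, by Xu's inequality [23]
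$$\|u-v\|^q\le\|u\|^q-q\langle J_qu,v\rangle+c_q\|v\|^q.$$

Demimetric mappings and Bregman quasi-nonexpansive mappings (for a power of the norm) confine $\operatorname{Fix}(S)$ to half-spaces with normals $J(x-Sx)$ and $Jx-JSx$, respectively. Let $S$ replace the first three coordinates in $\ell^p$ by their mean. This mapping is nonexpansive. At $x=(2,-1,-1,0,\dots)$ both normals equal $Jx$, which for $p\ne2$ does not vanish on the fixed line $\mathbb R(1,1,1,0,\dots)$. Thus $S$ belongs to neither class.

**Definition 2.3** ([17])**.** A Banach space satisfies *Opial's condition* if $y_n\rightharpoonup w$ and $y\ne w$ imply $\liminf\|y_n-w\|<\liminf\|y_n-y\|$.

Hilbert spaces and the spaces $\ell^p$ satisfy this condition. We use the following classical results; see [10] for (i)–(iii) and [18, Theorem 18.8] for (iv).

**Lemma 2.4.**

(i) (Clarkson) *If $a,b\in\ell^p$, $\|b\|\le\|a\|$ and $s=\max\{p,p/(p-1)\}$, then $\|\frac{a+b}2\|^s+\|\frac{a-b}2\|^s\le\|a\|^s$.*

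(ii) (Kakutani) *In a uniformly convex space, a weakly convergent sequence has a subsequence whose arithmetic means converge in norm to the weak limit.*

(iii) (Bessaga–Pełczyński, Gurarii–Gurarii) *In a uniformly convex space, a weakly null sequence whose norms have a positive limit has a subsequence $\{u_n\}$ such that $\xi\mapsto\sum_n\xi(n)u_n$ is bounded on $\ell^q$ for some $q>1$.*

(iv) *A compact convex set with nonempty interior in $\mathbb R^d$ is the intersection of its supporting half-spaces at those boundary points where the supporting half-space is unique.*

**Lemma 2.5.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space. If $\limsup\|x_k-x_0\|\le d(x_0,C)$ and $\omega_w(x_k)\subset C$, then $x_k\to P_Cx_0$.*

*Proof.* By weak lower semicontinuity of the norm, $P_Cx_0$ is the only weak cluster point, and $\|x_k-x_0\|\to\|P_Cx_0-x_0\|$. Uniform convexity then gives strong convergence. □

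The next lemma is a form of Edelstein's asymptotic center construction [11]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Lemma 2.6.** *Let $\{y_n\}$ be a bounded sequence in a uniformly convex Banach space, and put $\tau(y)=\lim_{\mathcal U}\|y_n-y\|$. Then $\tau$ has a unique minimizer, and every minimizing sequence converges to it. If Opial's condition holds and $y_n\rightharpoonup w$, the minimizer is $w$.*

*Proof.* The function $\tau$ is $1$-Lipschitz, so for the first claim it suffices to show that minimizing sequences are Cauchy. Put $\rho=\inf\tau$. If $\rho=0$, use $\|a-b\|\le\tau(a)+\tau(b)$.

Let $\rho>0$, and suppose that $\|a-b\|\ge\varepsilon$ and $\tau(a),\tau(b)<\rho+\eta$. With $\delta$ the modulus of convexity,
$$\rho\le\tau\big(\tfrac{a+b}2\big)\le(\rho+\eta)\big(1-\delta(\varepsilon/(\rho+\eta))\big).$$
For fixed $\varepsilon>0$ this is impossible when $\eta$ is small.

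For the last claim, let $y\ne w$. Apply Opial's condition to a subsequence along which $\|y_n-w\|\to\tau(w)$ and $\|y_n-y\|\to\tau(y)$. □

For $p\ne2$, fixed point sets in $\ell^p$ are determined by pairs of coordinates. This phenomenon belongs to the theory of optimal and contractive sets of Beauzamy and Maurey [4] and Davis and Enflo [9]. We prove the form that we need. The induction in Step 2 is modeled on the interpolation argument of Baker and Pixley [1].

Say that a set $C$ *matches $w$ on* $F\subset\mathbb N$ if some point of $C$ agrees with $w$ at every coordinate in $F$.

**Lemma 2.7.** *Let $p\ne2$, let $S:\ell^p\to\ell^p$ be quasi-nonexpansive, and put $C=\operatorname{Fix}(S)$. If $C$ matches $w\in\ell^p$ on every two-element set, then $w\in C$.*

*Proof.* For real $a,b,c$, let $m(a,b,c)$ be the unique minimizer of
$$\xi\mapsto|\xi-a|^p+|\xi-b|^p+|\xi-c|^p.$$
The function $m$ is symmetric and continuous, lies between its least and greatest arguments, and commutes with affine maps of $\mathbb R$. Since $2^{p-1}\ne2$,

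$$\theta:=m(2,-1,-1)\ne0.\tag{2.2}$$

Apply $m$ to vectors coordinatewise, and call a set *stable* if it is closed under $m$. For $a,b,c\in C$, the point $z=m(a,b,c)$ is the unique minimizer of $\|z-a\|^p+\|z-b\|^p+\|z-c\|^p$. The value at $Sz$ is no larger, so $Sz=z$. Hence $C$ is stable.

The *box* of three points of $\ell^p$ consists of the vectors each of whose coordinates lies between the least and greatest of the three corresponding coordinates. It is compact, convex and stable.

*Step 1. A compact convex stable set $K\subset\mathbb R^3$ containing the unit vectors $e_1,e_2,e_3$ contains $0$.*

The point $m(e_1,e_2,e_3)=\frac{1+\theta}3(1,1,1)$ lies off the plane through $e_1,e_2,e_3$. Thus $K$ has nonempty interior.

Let $H=\{x:\langle g,x-u\rangle\le0\}$ be the unique supporting half-space at a boundary point $u$. Then $H-u$ is the closure of the increasing union of the stable sets $\lambda(K-u)$, $\lambda>0$. Hence $H-u$ is stable.

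Suppose that all three components $g_1,g_2,g_3$ of $g$ are nonzero. The vectors
$$\Big(\frac2{g_1},\frac{-1}{g_2},\frac{-1}{g_3}\Big),\qquad\Big(\frac{-1}{g_1},\frac2{g_2},\frac{-1}{g_3}\Big),\qquad\Big(\frac{-1}{g_1},\frac{-1}{g_2},\frac2{g_3}\Big)$$
and their negatives belong to $H-u$. Applying $m$ to the two triples gives $3\theta\le0$ and $-3\theta\le0$, contrary to (2.2).

So $g_l=0$ for some $l$, and $e_l\in H$ implies $0\in H$. Lemma 2.4(iv) now gives $0\in K$.

*Step 2. If a closed convex stable set $D\subset\ell^p$ matches $z$ on all two-element sets, then it matches $z$ on every finite set $F$.*

We use induction on $|F|\ge3$. Choose distinct $n_1,n_2,n_3\in F$, and points $c_l\in D$ agreeing with $z$ on $F\setminus\{n_l\}$. We may assume that $c_l(n_l)\ne z(n_l)$ for each $l$, since otherwise we are done. Let $B$ be the box of $c_1,c_2,c_3$. The map
$$x\mapsto\Big(\frac{x(n_l)-z(n_l)}{c_l(n_l)-z(n_l)}\Big)_{l=1}^3$$
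commutes with $m$ and sends $c_l$ to $e_l$. By Step 1, it sends some $x\in D\cap B$ to $0$. This $x$ agrees with $z$ at $n_1,n_2,n_3$. It also agrees with $z$ on the rest of $F$, because $x\in B$.

*Step 3. The coordinatewise median $z$ of any $a,b,c\in C$ belongs to $C$.*

Fix two coordinates $n,n'$ and real numbers $g,g'$. At least two of the three points $y=a,b,c$ satisfy $gy(n)\le gz(n)$, and at least two satisfy $g'y(n')\le g'z(n')$. Hence one satisfies both. By the separation theorem in the plane, the convex hull of $a,b,c$ matches $z$ on $\{n,n'\}$.

Let $B$ be the box of $a,b,c$. By Step 2, $C\cap B$ matches $z$ on every finite set. Since $C\cap B$ is compact, it contains $z$.

*Step 4.* By Step 2, for each $n$ there is $c_n\in C$ agreeing with $w$ in the first $n$ coordinates. For $n<n'$, let $z\in C$ be the median of $c_1,c_n,c_{n'}$. A median lies between any two of its arguments, so
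$$\|z-w\|\le\Big(\sum_{l>n}|c_1(l)-w(l)|^p\Big)^{1/p}+\Big(\sum_{l>n'}|c_n(l)-w(l)|^p\Big)^{1/p}.$$
Let $n'\to\infty$ and then $n\to\infty$. Since $C$ is closed, $w\in C$. □

## 3. Iterative algorithms for solving the SCFPP (1.1)

In this section $U_i$ is $\beta_i$-demicontractive and $T_j$ is $\mu_j$-demicontractive, with known constants as in [24]. Their quasi-nonexpansive relaxations are denoted by $\hat U_i$ and $\hat T_j$.

We first construct linear inequalities for the fixed points. A *probe* is a pair $\pi=(F,N)$, where $F\subset\mathbb N$ has two elements and $N\ge1$ is an integer.

**Procedure 3.1** ($\operatorname{Cut}(S,x,R,\pi)$)**.** The input is a quasi-nonexpansive mapping $S:E\to E$, a point $x$, a radius $R>0$ and a probe $\pi=(F,N)$. The output is a functional $f\in E^*$ and a *depth* $\sigma\ge0$.

(a) If $E$ is a Hilbert space, return $f=(x-Sx)/\|x-Sx\|$ and $\sigma=\frac12\|x-Sx\|$, with $f=0$ when $Sx=x$.

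(b) If $E=\ell^p$ with $p\ne2$, let $s=\max\{p,p/(p-1)\}$, and let $\Pi$ be the coordinate projection onto $F$. Starting from $y_0=x$, compute
$$v_l=\tfrac12(y_l-Sy_l),\qquad y_{l+1}=y_l-(I-\Pi)v_l.$$
Stop at the first $n\in\{1,\dots,N\}$ for which

$$\|y_n-x\|\ge3R\qquad\text{or}\qquad\sum_{l<n}\|v_l\|^s\ge s(4R)^s.\tag{3.1}$$

If there is no such $n$, return $f=0$ and $\sigma=0$. Otherwise put $d=\sum_{l<n}\Pi v_l$ and return
$$f=\big(d/\|d\|_\infty\big)^{\langle1/(p-1)\rangle},\qquad\sigma=R\,(8p^2N)^{-s}.$$
Here the power is taken coordinatewise, and $f=0$ when $d=0$.

In every case $\|f\|\le2$.

**Lemma 3.2.** *Let $E$ and $S$ be as in Procedure 3.1, and let $R>0$.*

(i) *The output satisfies $\langle f,x-c\rangle\ge\sigma$ for all $c\in\operatorname{Fix}(S)\cap B(x,R)$.*

(ii) *Let $I-S$ be demiclosed at zero, let $M\subset E$ be bounded, and let $w\in E$. Suppose that for every probe $\pi$ there is a sequence in $M$, converging weakly to $w$, along which the depth of $\operatorname{Cut}(S,\cdot,R,\pi)$ tends to zero. Then $w\in\operatorname{Fix}(S)$.*

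*Proof.* In a Hilbert space, (i) follows by expanding $\|Sx-c\|^2\le\|x-c\|^2$, and (ii) is demiclosedness. So let $E=\ell^p$ with $p\ne2$.

(i) We may assume that the procedure stops at some $n\le N$. Put $u=x-c$. For $l<n$ we have $\|y_l-c\|\le4R$, and Lemma 2.4(i) gives
$$\|y_l-v_l-c\|^s+\|v_l\|^s\le\|y_l-c\|^s.$$
In particular, $\|v_l\|\le4R$. The mean value theorem for $\xi\mapsto\xi^{s/p}$ on $[0,(4R)^p]$ yields

$$\|y_l-v_l-c\|^p\le\|y_l-c\|^p-\tfrac ps(4R)^{p-s}\|v_l\|^s.\tag{3.2}$$

The vectors $y_{l+1}-c$ and $y_l-v_l-c$ agree outside $F$. On $F$ they equal $u$ and $u-v_l$, respectively. By convexity of $|\cdot|^p$,

$$\|y_{l+1}-c\|^p\le\|y_l-v_l-c\|^p+p\langle Ju,\Pi v_l\rangle.\tag{3.3}$$

Combining (3.2) and (3.3) and summing over $l<n$, we obtain
$$\|y_n-c\|^p+\tfrac ps(4R)^{p-s}\sum_{l<n}\|v_l\|^s\le R^p+p\langle Ju,d\rangle.$$
Either alternative in (3.1) makes the left side at least $2R^p$. Hence $\langle Ju,d\rangle\ge R^p/p$, and $0<\|d\|_\infty\le4RN$.

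Write $F=\{a,b\}$, and put $\xi=f(a)u(a)/R$ and $\zeta=-f(b)u(b)/R$. Both numbers lie in $[-1,1]$, and
$$\xi^{\langle p-1\rangle}-\zeta^{\langle p-1\rangle}=\frac{\langle Ju,d\rangle}{R^{p-1}\|d\|_\infty}\ge\frac1{4pN}.$$
Thus $\xi>\zeta$. The left side is at most $(p-1)(\xi-\zeta)$ if $p>2$, and at most $2(\xi-\zeta)^{p-1}$ if $p<2$. Since $s\ge\max\{1,1/(p-1)\}$, both cases give $\xi-\zeta\ge(8p^2N)^{-s}$. Therefore $\langle f,x-c\rangle=R(\xi-\zeta)\ge\sigma$.

(ii) Fix $F$. For each $N$, the depth belonging to $(F,N)$ takes at most one positive value. So there is $x^N\in M$, with $\|\Pi(x^N-w)\|<1/N$, at which (3.1) fails for all $n\le N$. One of the corresponding points $y_0,\dots,y_{N-1}$, say $y^N$, then satisfies
$$\Pi y^N=\Pi x^N,\qquad\|y^N-x^N\|<3R,\qquad\|y^N-Sy^N\|\le8R(s/N)^{1/s}.$$
The sequence $\{y^N\}$ is bounded. By demiclosedness, any weak cluster point of it is a fixed point, and it agrees with $w$ on $F$. Since $F$ was arbitrary, Lemma 2.7 gives $w\in\operatorname{Fix}(S)$. □

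List all probes as $\pi_1,\pi_2,\dots$ in nondecreasing order of $N+\max F$. Let $\nu(k)$ be one plus the exponent of $2$ in the prime factorization of $\lfloor k/t\rfloor+1$. Each value $(i,n)$ of the pair $([k],\nu(k))$ then recurs with period $t2^n$.

**Algorithm 3.3** (Cyclic–simultaneous algorithm for the SCFPP (1.1))**.** Choose $x_0\in X$, $\rho_0>0$, a positive number $L\ge\|A\|$, and weights $\eta_j>0$ with sum $1$. For $k\ge0$, compute
$$(f_{0,k},\sigma_{0,k})=\operatorname{Cut}(\hat U_{[k]},x_k,2\rho_k,\pi_{\nu(k)}),$$
$$(f_{j,k},\sigma_{j,k})=\operatorname{Cut}(\hat T_j,Ax_k,2L\rho_k,\pi_{\nu(k)}),\qquad j=1,\dots,r,$$
and define
$$C_k=\Big\{z:\Big\langle f_{0,k}+A^*\sum_{j=1}^r\eta_jf_{j,k},\,x_k-z\Big\rangle\ge\sigma_{0,k}+\sum_{j=1}^r\eta_j\sigma_{j,k}\Big\},$$
$$Q_k=\{z:\langle J(x_k-x_0),z-x_k\rangle\ge0\}.$$
If $C_k\cap Q_k$ meets $B(x_0,\rho_k)$, set $x_{k+1}=P_{C_k\cap Q_k}x_0$ and $\rho_{k+1}=\rho_k$. Otherwise *restart*, by setting $x_{k+1}=x_0$ and $\rho_{k+1}=2\rho_k$.

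The projection step is that of Haugazeau [12], in the Banach space form used by Ohsawa and Takahashi [16]. The following is our main theorem.

**Theorem 3.4.** *Let $X$ be a Hilbert space or $\ell^p$, and let $Y$ be a Hilbert space or $\ell^q$, where $1<p,q<\infty$. Let $A:X\to Y$ be bounded and linear. Let $\{U_i\}_{i=1}^t$ and $\{T_j\}_{j=1}^r$ be demicontractive, with all $I-U_i$ and $I-T_j$ demiclosed at zero. If $\Omega\ne\emptyset$, then the sequence generated by Algorithm 3.3 converges strongly to $P_\Omega x_0$. If $\Omega=\emptyset$, then $\rho_k\to\infty$.*

*Proof.* First, we show that

$$\Omega\cap B(x_0,\rho_k)\subset C_k\cap Q_k\qquad(k\ge0).\tag{3.4}$$

By construction, $\|x_k-x_0\|\le\rho_k$. A point $c$ of the left side therefore satisfies $\|x_k-c\|\le2\rho_k$ and $\|Ax_k-Ac\|\le2L\rho_k$. Lemma 3.2(i) gives $c\in C_k$. At the start and after each restart, $Q_k=X$. At any other step, $\rho_k=\rho_{k-1}$, and (2.1) gives $C_{k-1}\cap Q_{k-1}\subset Q_k$. So (3.4) follows by induction.

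If $\Omega\ne\emptyset$, then (3.4) excludes a restart once $\rho_k\ge d(x_0,\Omega)$. Hence there are only finitely many restarts in that case.

Second, we assume only that there are finitely many restarts, and show that $\emptyset\ne\omega_w(x_k)\subset\Omega$. Let $\rho$ be the final radius, and consider indices after the last restart. By (2.1), $x_k=P_{Q_k}x_0$. Both $x_{k+1}$ and $(x_k+x_{k+1})/2$ lie in $Q_k$, so
$$\|x_k-x_0\|\le\Big\|\frac{x_k+x_{k+1}}2-x_0\Big\|\le\|x_{k+1}-x_0\|\le\rho.$$
The three norms have the same limit, and uniform convexity gives $x_{k+1}-x_k\to0$. Since $x_{k+1}\in C_k$,

$$\sigma_{0,k}+\sum_{j=1}^r\eta_j\sigma_{j,k}\le2(1+L)\|x_k-x_{k+1}\|\to0.\tag{3.5}$$

The bounded sequence $\{x_k\}$ has a weak cluster point. Let $w$ be any such point, say $x_{k_l}\rightharpoonup w$. Given $i$ and $n$, choose $k_l'\in[k_l,k_l+t2^n]$ with $[k_l']=i$ and $\nu(k_l')=n$. Then $x_{k_l'}\rightharpoonup w$ and $Ax_{k_l'}\rightharpoonup Aw$, and by (3.5) all the corresponding depths tend to zero. Lemma 3.2(ii) gives $w\in\operatorname{Fix}(U_i)$ and $Aw\in\operatorname{Fix}(T_j)$ for all $i,j$. Thus $w\in\Omega$.

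In particular, if $\Omega=\emptyset$, there are infinitely many restarts, and $\rho_k\to\infty$.

Finally, let $\Omega\ne\emptyset$. The cluster point $w$ lies in $\Omega\cap B(x_0,\rho)$, and hence so does $P_\Omega x_0$. By (3.4), $P_\Omega x_0\in Q_k$ for large $k$, so $\|x_k-x_0\|\le d(x_0,\Omega)$. Lemma 2.5 now gives $x_k\to P_\Omega x_0$. □

**Remark 3.5.** Theorem 3.4 covers every problem treated in [24, Theorems 3.2 and 3.6]. It replaces weak by strong convergence, and it admits $\ell^p$ spaces on either side.

The probe $\pi_n=(F,N)$ has $N\le n$, because $(F,1),\dots,(F,N-1)$ precede it. Also, $\sum_{k<Mt}\nu(k)\le2Mt$ for every $M\ge1$. Hence the first $Mt$ iterations use at most $2Mt(r+1)$ evaluations of the mappings, while (1.2) uses $Mt(r+1)$.

Each iteration applies $A$ and $A^*$ once, and its projection has a dual problem in two variables. The number of stored vectors does not grow with $k$. We claim no rate of convergence.

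By Browder's demiclosedness principle, $I-S$ is demiclosed at zero for every nonexpansive mapping $S$ of a uniformly convex space. This gives the following consequence.

**Corollary 3.6.** *Let $A:\ell^p\to\ell^q$ be bounded and linear, where $1<p,q<\infty$, and let all $U_i$ and $T_j$ be nonexpansive. If $\Omega\ne\emptyset$, then Algorithm 3.3, with $\beta_i=\mu_j=0$, converges strongly to $P_\Omega x_0$.*

In more general spaces we have no substitute for Lemma 2.7. We instead retain the nonconvex inequalities, following the shrinking projection idea of [2, 21], and evaluate the mappings at averages of earlier iterates.

**Algorithm 3.7** (Simultaneous algorithm with averaged test points)**.** Choose $x_0\in X$. For $k\ge0$, write $k+1=\sum_{l\in I_k}2^l$ in binary, and put $z_k=|I_k|^{-1}\sum_{l\in I_k}x_l$. Let $D_k$ be the set of all $x\in X$ such that
$$\|\hat U_iz_l-x\|\le\|z_l-x\|,\qquad\|\hat T_jAz_l-Ax\|\le\|Az_l-Ax\|$$
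for all $i,j$ and all $l\le k$. Choose $x_{k+1}\in D_k$ with
$$\|x_{k+1}-x_0\|\le d(x_0,D_k)+\frac1{k+1}.$$

Each step uses $t+r$ new evaluations, but its subproblem is in general nonconvex. We use this algorithm to determine in which spaces the problem can be solved.

**Theorem 3.8.** *Let $X$ and $Y$ be uniformly convex Banach spaces satisfying Opial's condition, and let $A:X\to Y$ be bounded and linear. Let $\{U_i\}_{i=1}^t$ and $\{T_j\}_{j=1}^r$ be demicontractive, with all $I-U_i$ and $I-T_j$ demiclosed at zero. If $\Omega\ne\emptyset$, then every sequence generated by Algorithm 3.7 converges strongly to $P_\Omega x_0$.*

*Proof.* Since $\Omega\subset D_k$, the algorithm is well defined and $\limsup\|x_k-x_0\|\le d(x_0,\Omega)$.

Let $x_{k_n}\rightharpoonup w$. Every nonempty finite set of indices occurs as some $I_k$. By Lemma 2.4(ii), there are therefore test points $z_{l_m}\to w$.

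Put $\tau(y)=\lim_{\mathcal U}\|x_{k_n}-y\|$. By Lemma 2.6, its minimizer is $w$. Since $x_k\in D_l$ for $k>l$,
$$\tau(\hat U_iz_{l_m})\le\tau(z_{l_m})\to\tau(w).$$
Lemma 2.6 gives $\hat U_iz_{l_m}\to w$. Thus $z_{l_m}-\hat U_iz_{l_m}\to0$, and $w\in\operatorname{Fix}(U_i)$.

The same argument in $Y$, applied to $Ax_{k_n}\rightharpoonup Aw$ and $Az_{l_m}\to Aw$, gives $Aw\in\operatorname{Fix}(T_j)$. Hence $\omega_w(x_k)\subset\Omega$, and Lemma 2.5 applies. □

## 4. Counterexamples

We first show that the Fejér monotonicity of (1.2) has to be given up.

**Example 4.1.** Let $X=\ell^p$ with $p\ne2$, and let $Y=\mathbb R$. Take $U_1=I$, $T_1=0$ and $Ax=x(1)+x(2)+x(3)$, so that $\Omega=\ker A$. Suppose that a sequence starts at $x_0\notin\Omega$, that its distance to each point of $\Omega$ is nonincreasing, and that it has a weak cluster point $y\in\Omega$.

Put $d=x_0-y$. Then $\|u\|\le\|u+d\|$ for all $u\in\ker A$. By scaling, $\|u\|\le\|u+\lambda d\|$ for all real $\lambda$, so $\langle Ju,d\rangle=0$. The choices $u=e_1-e_2$, $u=e_2-e_3$ and $u=2e_1-e_2-e_3$ give $d(1)=d(2)=d(3)=0$. This contradicts $Ad\ne0$.

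We next show that without Opial's condition every deterministic algorithm can fail. Fix $X,Y,A$. An *admissible problem* is an instance of (1.1) with $t=r=1$ and $\Omega\ne\emptyset$, in which $U,T$ are quasi-nonexpansive and $I-U$, $I-T$ are demiclosed at zero. As in [24], continuity is not required.

A *method* is a deterministic rule that produces a sequence $\{x_k\}$ for every admissible problem, making finitely many evaluations of $U$ and $T$ before each iterate. The evaluation points and the iterates may be arbitrary functions of the answers received so far. Memory, computation and the use of $A$ are unrestricted.

**Theorem 4.2.** *For each of the following triples $(X,Y,A)$ and every method, there is an admissible problem on which the iterates are unbounded or have no weak cluster point in $\Omega$.*

(i) *$Y$ is any uniformly convex Banach space without Opial's condition, and $X=\mathbb R^3\oplus_q\ell^q$, for suitable $q\in(1,\infty)$ and $A$. If $Y=L^p[0,1]$ with $1<p<\infty$, $p\ne2$, one can take $q=2$, so that $X$ is a Hilbert space.*

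(ii) *$X=L^p[0,1]$ with $1<p<\infty$, $p\ne2$, and $Y=\mathbb R^3$, for a suitable $A$.*

*Here $\mathbb R^3$ carries the Euclidean norm.*

*Proof.* We use a resisting oracle in the sense of Nemirovski and Yudin [15].

*Step 1. The spaces and the operator.* Let $Z=Y$ in (i), and let $Z=L^p[0,\frac12]$ in (ii). We need a weakly null sequence $\{u_n\}$ in $Z$ and a vector $z\ne0$ such that
$$\lim\|u_n-z\|\le\lim\|u_n\|,$$
and such that $\xi\mapsto\sum\xi(n)u_n$ is bounded on some $\ell^q$.

In general, the failure of Opial's condition gives the inequality along a subsequence. The inequality forces $\lim\|u_n\|>0$, so Lemma 2.4(iii) gives the bound.

In $L^p$, take independent functions $u_n$ equal to $2$ and $-1$ with probabilities $\frac13$ and $\frac23$. They are bounded and have mean zero, so the Marcinkiewicz–Zygmund inequality gives the bound with $q=2$. In particular, they are weakly null. For $z$ take the constant $\theta$ of (2.2).By Lemma 2.6, the function $y\mapsto\lim_{\mathcal U}\|u_n-y\|$ has a unique minimizer, which we call $-w$. By the choice of $z$, we have $w\ne0$. Choose $f\in Z^*$ with $f(w)=1$, and replace $u_n$ by $u_n-f(u_n)w$. This preserves the $\ell^q$ bound and does not change the limit function. We now have $f(u_n)=0$ and

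$$\lim_{\mathcal U}\|w+u_n\|<\lim_{\mathcal U}\|w+u_n-y\|\qquad(y\ne0).\tag{4.1}$$

Fix a nonzero term $e$ of the sequence $\{u_n\}$.

We shall construct mappings $W:Z\to Z$ and $V:\mathbb R^3\to\mathbb R^3$. In case (i), put
$$A(v,\xi)=v(1)w+\sum_n\xi(n)u_n,\qquad U=V\times I,\qquad T=W,\qquad\Lambda(v,\xi)=v.$$
In case (ii), write $X=Z\oplus_pZ'$ with $Z'=L^p[\frac12,1]$. Choose a bounded linear surjection $\Gamma:Z'\to\mathbb R^2$, and put
$$A(z,z')=(f(z),\Gamma z'),\qquad U=W\times I,\qquad T=V,\qquad\Lambda=A.$$
In both cases an evaluation is a query to $W$ or $V$. Let $h(x)$ be the second coordinate of $\Lambda x$.

*Step 2. Compatible points.* Consider a finite table of queries $y$ to $W$, with answers $b$. Call $a\in Z$ *compatible* if $\|a-b\|<\|a-y\|$ for every entry $(y,b)$. For $\delta>0$, call $a$ *$\delta$-safe* if it is compatible and every entry also satisfies
$$\lim_{\mathcal U}\|a+\delta(w+u_n)-b\|<\lim_{\mathcal U}\|a+\delta(w+u_n)-y\|.$$
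The table is finite and the inequalities are strict, so (a)–(c) below hold. Property (d) follows from (4.1).

(a) The $\delta$-safe points form an open set.

(b) A compatible point is $\delta$-safe for all sufficiently small $\delta$.

(c) If $a$ is $\delta$-safe, then $a+\delta(w+u_n)$ is compatible for some $n$.

(d) If $a$ is $\delta$-safe and $y\ne a$, then $a$ remains $\delta$-safe when $(y,a)$ is added to the table.

*Step 3. The answers.* We proceed in stages $m=1,2,\dots$, maintaining a $\delta_m$-safe point $a$ and a nondegenerate closed interval $\Theta$. Initially $a=0$, $\delta_1=\frac12$ and $\Theta=[0,1]$. The number $c_m=f(a)$ will be constant during stage $m$. Put
$$G_m=\Big\{(\xi,\zeta)\in\mathbb R^2:\ \xi\ge c_m,\ \zeta\ge0,\ \xi+\frac{\delta_m\zeta}{m+1}\ge c_m+\delta_m\Big\}.$$
Repeated queries receive their previous answers. The other rules are as follows.

- At the $l$-th new query $y$ to $W$, check whether $y=a$. If so, use (a) to replace $a$ by a $\delta_m$-safe point $a+\lambda e$ with $0<\lambda<2^{-l}$. Then answer $a$. By (d), $a$ remains safe.
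- At a new query $v$ to $V$, shrink $\Theta$ so that $v(3)\notin\Theta$. Then answer $P_{G_m\times\Theta}v$.
- When the method outputs an iterate with $h(x_k)>m$, end the stage. Use (c) to replace $a$ by a compatible point $a+\delta_m(w+u_n)$. Use (b) to choose $\delta_{m+1}\le2^{-m-1}$ for which the new point is safe.

We have $c_{m+1}=c_m+\delta_m$, and hence

$$G_{m+1}\subset[c_{m+1},\infty)\times[0,\infty)\subset G_m.\tag{4.2}$$

*Step 4. The answers come from an admissible problem.* The moves of $a$ are summable. Thus $a$ tends to a point

$$a^*=f(a^*)w+\sum_n\xi^*(n)u_n,\qquad\xi^*\in\ell^1.\tag{4.3}$$

Define $W$ by its table at the queried points, and put $Wy=a^*$ elsewhere. Each entry satisfies $b\ne y$ and $\|a^*-b\|\le\|a^*-y\|$. Hence $a^*$ was never queried, $\operatorname{Fix}(W)=\{a^*\}$, and $W$ is quasi-nonexpansive.

Suppose that $y_l-Wy_l\to0$. Each queried point then occurs only finitely often among the $y_l$. The recorded answers, if infinite in number, tend to $a^*$. Therefore $Wy_l\to a^*$, and so $y_l\to a^*$. Thus $I-W$ is demiclosed at zero.

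Let $K$ be the intersection of the decreasing sets $G_m\times\Theta$ that occur. The intervals $\Theta$ have a common point. If there is a last stage $m$, then $f(a^*)=c_m$ and $(c_m,m+1)\in G_m$. Otherwise, (4.2) shows that $(f(a^*),0)$ belongs to every $G_m$. In both cases,

$$K^*:=\{v\in K:v(1)=f(a^*)\}\ne\emptyset.\tag{4.4}$$

Define $V$ by its table at the queried points, and put $V=P_K$ elsewhere. Every answer differs from its query and is a projection onto a closed convex superset of $K$. So $\operatorname{Fix}(V)=K$, and $V$ is quasi-nonexpansive.

Suppose that $v_l\to v$ and $v_l-Vv_l\to0$. Again each queried point occurs only finitely often. Hence $Vv_l$ eventually lies in any given one of the sets $G_m\times\Theta$, and so $v\in K$. Thus $I-V$ is demiclosed at zero.

The mappings $U,T$ inherit these properties. Moreover, $\Lambda(\Omega)=K^*$; in case (i) this uses (4.3) and the identity $f(A(v,\xi))=v(1)$. By (4.4), the problem is admissible.

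The same construction applies after any finite part of the run, so the method is defined throughout. On the final problem it receives exactly the recorded answers.

*Step 5. Failure of the method.* If there are infinitely many stages, then $h(x_k)$ is unbounded, and so is $\{x_k\}$.

If stage $m$ never ends, then $h(x_k)\le m$ for all large $k$. But $(c_m,\zeta)\in G_m$ forces $\zeta\ge m+1$, so $h\ge m+1$ on $\Omega$. Since $h$ is linear and continuous, no weak cluster point belongs to $\Omega$. □

The space $\mathbb R^3\oplus_q\ell^q$ is uniformly convex. It satisfies Opial's condition, since $\|y_n+y\|^q-\|y_n\|^q\to\|y\|^q$ whenever $y_n\rightharpoonup0$. Theorems 3.8 and 4.2 therefore give the following characterization.

**Corollary 4.3.** *For a uniformly convex Banach space $Y$, the following are equivalent.*

(i) *$Y$ satisfies Opial's condition.*

(ii) *For every uniformly convex $X$ with Opial's condition and every bounded linear $A:X\to Y$, some method converges strongly to a solution of each admissible problem.*

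(iii) *Statement (ii) holds with weak convergence in place of strong convergence.*

## 5. Conclusion

Under the assumptions of Zong and Tang on the mappings and the solution set, with demicontractivity as in Definition 2.1, the SCFPP can be solved with strong convergence in $\ell^p$ spaces. The algorithm uses Mann-type steps and projections onto two half-spaces. If nonconvex subproblems are allowed, strong convergence holds in all uniformly convex spaces with Opial's condition.

For deterministic methods, this is the exact class of uniformly convex image spaces, in the sense of Corollary 4.3. The result also fails for the domain $L^p[0,1]$, $p\ne2$. We have not characterized all possible domains, and Theorem 4.2 does not address randomized methods.
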